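\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\DeclareMathOperator{\cvar}{CVaR}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\pr}[1]{\mathbb{P}\!\left(#1\right)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bad Tails as Areas: A Short Proof of the Tight CVaR Prophet Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the tight prophet inequality of Ji (2026) for lower-tail Conditional Value-at-Risk (CVaR). That theorem says that threshold policies secure an instance-dependent fraction \(B_\alpha(M)\) of the prophet's CVaR, and that in the worst case no online policy secures a larger multiple of this fraction. We derive both claims from one identity: \(\alpha\) times the CVaR of a reward is the area between its survival curve and the level \(1-\alpha\). On our two-item hard instance, the region belonging to any online policy fits inside a rectangle of area \(\alpha\). This observation replaces the level-by-level calculation and the two-parameter limit of the original proof. It also yields more: for every \(b\in(0,1]\), there is an instance whose optimal ratio and coefficient \(B_\alpha(M)\) both equal \(b\) exactly.
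\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

A decision maker who must select one of several independent rewards as they arrive can earn, in expectation, half as much as a prophet who sees them all \citep{krengel1977,samuel1984}. \citet{ji2026} asked how this comparison changes when both are judged by the mean of their worst \(\alpha\)-fraction of outcomes, the Conditional Value-at-Risk (CVaR) at level \(\alpha\in(0,1)\). The answer, Theorem~2 of that paper, has two parts. Threshold policies guarantee a coefficient \(B_\alpha(M)\) that depends on the law of the maximum reward \(M\). Conversely, for no \(c>1\) can online policies always guarantee \(cB_\alpha(M)\). The instances behind the converse also show that no constant ratio is possible. We reprove all of this from first principles.

Most of the work in the original proof lies in the converse. There the first item has \(K\) geometrically spaced values, and a policy is described by \(K\) acceptance probabilities. The proof computes the law of the payoff, finds the value at which the lower tail ends, and estimates the complete values and the boundary value by separate geometric series. It then tunes the spacing and \(K\) to bring the resulting factor below \(c\).

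Our proof needs only one number from the policy, the overall probability \(p\) that it accepts the first item. We measure CVaR as an area under the survival curve of the payoff, and we give the first item the tail \((1-\alpha)/x\). The relevant region then has height at most \(\alpha p\) and width at most \(1/p\), so its area is at most \(\alpha\) whatever the policy does. Always accepting the first item shows that no smaller bound is possible, and so no limit has to be taken. The same area formula gives the positive guarantee by integrating a standard tail bound.

As a by-product, we shorten the proof of Ji's constant guarantee for rewards with an increasing failure rate average (IFRA). Ji's separate result on Pandora's box is already a direct reduction to Weitzman's index theorem, and we do not treat it.

\subsection{Related Work}
\label{sec:related}

\noindent\textbf{CVaR prophet inequalities.}
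The problem, the coefficient \(B_\alpha(M)\), and the IFRA constants are due to \citet{ji2026}, whose proof is the only earlier one we know. We keep the design of Ji's hard instance: a heavy-tailed item followed by an item that vanishes with probability exactly \(\alpha\). Our first item is a version of the equal-revenue distribution of auction theory \citep[see, e.g.,][]{hartline2009}. What is new here is its calibration to \(\alpha\), the rectangle bound, and the exact tightness that results.

\noindent\textbf{Tail comparisons for threshold policies.}
The analysis of threshold policies goes back to \citet{samuel1984}. Comparing the survival curves of the policy and the prophet level by level is an established technique \citep{correa2021,brustle2024}; \citet{banerjee2026} use it to handle all nondecreasing utilities at once. The tail bound \eqref{eq:tails} below is of this known kind, and we include its short proof.

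\noindent\textbf{Risk measures and reliability.}
\citet{ji2026} works mainly with the variational formula of \citet{rockafellar2000}. We use instead the familiar representation of CVaR as a distorted expectation in the sense of \citet{yaari1987}. That a maximum of independent IFRA variables is IFRA is a case of the closure theorem of \citet{birnbaum1966}, and the convexity argument we use for it is classical \citep{barlow1975}.

\subsection{Organization}
Section~\ref{sec:prelim} derives the area formula. Section~\ref{sec:tight} proves the main theorem and the impossibility of a constant ratio. Section~\ref{sec:ifra}, which the main proof does not use, treats IFRA rewards.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{CVaR as an Area}
\label{sec:prelim}

Let \(\alpha\in(0,1]\) and write \(\beta=1-\alpha\). A reward \(Z\ge0\) with distribution function \(F_Z\) has quantiles \(Q_Z(u)=\inf\{z:F_Z(z)\ge u\}\), and
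\[
    L_\alpha(Z)=\alpha\cvar_\alpha(Z)=\int_0^\alpha Q_Z(u)\,du .
\]
Ratios of CVaR values are thus ratios of \(L_\alpha\) values. Since \(x<Q_Z(u)\) exactly when \(F_Z(x)<u\), exchanging the order of integration gives the \emph{area formula}
\begin{equation}
    L_\alpha(Z)
    =\int_0^\infty\bigl(\alpha-F_Z(x)\bigr)_+\,dx
    =\int_0^\infty\bigl(\pr{Z>x}-\beta\bigr)_+\,dx .
    \label{eq:area}
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The CVaR Prophet Inequality}
\label{sec:prophet}

\noindent\textbf{Setup.}
Independent nonnegative rewards \(X_1,\ldots,X_n\) with known laws arrive in an order fixed in advance, and we index them in that order. An online policy, possibly randomized, accepts or rejects each reward on arrival and may accept at most one. Its payoff \(S\) is the accepted reward, or zero if there is none. The prophet receives \(M=\max_iX_i\). We assume that \(0<L_\alpha(M)<\infty\).

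\noindent\textbf{Threshold policies.}
A threshold policy at level \(\tau\ge0\) accepts the first reward that either exceeds \(\tau\), or equals \(\tau\) and wins an independent coin toss. Its \emph{no-trigger probability} \(r\) is the probability that it accepts nothing. As the common bias of the coins varies, \(r\) moves continuously through the interval \([\pr{M<\tau},\pr{M\le\tau}]\). We write \(S_{\tau,r}\) for the payoff. The policy does not depend on the arrival order.

\noindent\textbf{Ji's coefficient.}
Call \((\tau,t,r)\) \emph{feasible} if \(0\le\tau\le t\) and \(\pr{M<\tau}\le r\le\pr{M\le\tau}\). The threshold tail-capture coefficient is
\[
    B_\alpha(M)=\sup_{(\tau,t,r)\text{ feasible}}\frac{N(\tau,t,r)}{L_\alpha(M)},
    \qquad
    N(\tau,t,r)=(1-r)\tau+r\,\E{(M\wedge t-\tau)_+}-\beta t .
\]

\subsection{An Exactly Tight Instance-Dependent Guarantee}
\label{sec:tight}

\begin{theorem}[Threshold guarantee and exact tightness]
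\label{thm:main}
Let \(\alpha\in(0,1)\).
\begin{enumerate}
\item[(i)] For every instance and every \(\eta>0\), some threshold policy satisfies, in every fixed arrival order,
\[
    \frac{\cvar_\alpha(S_{\tau,r})}{\cvar_\alpha(M)}\ge B_\alpha(M)-\eta .
\]
\item[(ii)] For every \(b\in(0,1]\), there is an instance with two bounded rewards on which
\[
    \max_S\frac{\cvar_\alpha(S)}{\cvar_\alpha(M)}=B_\alpha(M)=b,
\]
where the maximum is over all online policies, including randomized ones.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
Part (i) is the positive half of \citet[Theorem~2]{ji2026}. The other half asks, for each \(c>1\), for a two-item instance on which every policy has ratio at most \(cB_\alpha(M)\). Part (ii) supplies one with \(c=1\), at any prescribed value of the coefficient in \((0,1]\).
\end{remark}

\begin{proof}
\emph{Step 1: The guarantee.}
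Take a feasible triple \((\tau,t,r)\) and let \(S=S_{\tau,r}\). We claim that
\begin{equation}
    \pr{S>x}=1-r\quad(0\le x<\tau),
    \qquad\qquad
    \pr{S>x}\ge r\,\pr{M>x}\quad(x\ge\tau).
    \label{eq:tails}
\end{equation}
For \(0\le x<\tau\), the payoff exceeds \(x\) exactly when some reward is accepted. For \(x\ge\tau\), it exceeds \(x\) exactly when the policy reaches some item \(i\) with \(X_i>x\), and the policy then stops at \(i\). The event of reaching \(i\) is independent of \(X_i\), and it has probability at least \(r\) because it contains the event of never stopping. Hence \(\pr{S>x}\ge r\sum_i\pr{X_i>x}\ge r\,\pr{M>x}\), as claimed. By \eqref{eq:area} and \eqref{eq:tails},
\begin{equation}
    L_\alpha(S)
    \ge\int_0^t\bigl(\pr{S>x}-\beta\bigr)\,dx
    \ge(1-r)\tau+r\int_\tau^t\pr{M>x}\,dx-\beta t
    =N(\tau,t,r).
    \label{eq:certificate}
\end{equation}
Since \(S\le M\), this shows that \(B_\alpha(M)\le1\). A triple that comes within \(\eta\) of the supremum proves (i).

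\medskip
\emph{Step 2: Tightness.}
Choose \(H\ge1\) so that \(1+\beta\log H=1/b\). Let \(X_1\) take values in \([1,H]\), with
\[
    \pr{X_1>x}=\frac{\beta}{x}\qquad(1\le x<H).
\]
Independently, let \(X_2\) equal \(H\) with probability \(\beta\) and \(0\) with probability \(\alpha\). For \(0\le x<H\) we have \(\pr{M>x}=\beta+\alpha\,\pr{X_1>x}\), so \eqref{eq:area} gives
\begin{equation}
    L_\alpha(M)=\alpha\,\E{X_1}=\alpha(1+\beta\log H)=\alpha/b .
    \label{eq:prophet}
\end{equation}

Consider any online policy, and let \(p\) be the probability that it accepts \(X_1\). This decision is independent of \(X_2\). A payoff above \(x\ge0\) requires either accepting \(X_1\) when \(X_1>x\), or rejecting \(X_1\) and then seeing \(X_2=H\). Therefore \(\pr{S>x}\le\min\{p,\pr{X_1>x}\}+(1-p)\beta\), that is,
\begin{equation}
    \pr{S>x}-\beta\;\le\;\min\{p,\pr{X_1>x}\}-\beta p .
    \label{eq:rectangle}
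\end{equation}
If \(p=0\), the right side vanishes and \(L_\alpha(S)=0\). Otherwise it is always at most \(p-\beta p=\alpha p\). It is also nonpositive for \(x\ge1/p\), since then \(x\ge1\) and \(\pr{X_1>x}\le\beta/x\le\beta p\). The area in \eqref{eq:area} thus lies in a rectangle of height \(\alpha p\) and width \(1/p\), and
\begin{equation}
    L_\alpha(S)\le\alpha .
    \label{eq:online}
\end{equation}

Finally, \(M\ge1\), so the triple \((1,1,0)\) is feasible, and \(N(1,1,0)=\alpha\). Using \eqref{eq:prophet}, \eqref{eq:certificate} and \eqref{eq:online},
\[
    b=\frac{N(1,1,0)}{L_\alpha(M)}
    \le B_\alpha(M)
    \le\sup_S\frac{L_\alpha(S)}{L_\alpha(M)}
    \le b .
\]
Equality holds throughout, and by \eqref{eq:certificate} the policy \(S_{1,0}\) attains the supremum.
\end{proof}

\begin{corollary}[No constant ratio; \citealp{ji2026}]
For every \(\alpha\in(0,1)\) and \(\varepsilon>0\), there is a two-item instance on which every online policy has \(\cvar_\alpha(S)\le\varepsilon\cvar_\alpha(M)\).
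\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(ii) with \(b=\min\{\varepsilon,1\}\).
\end{proof}

\begin{remark}[Why the tail is \(\beta/x\)]
A policy that always waits has \(\pr{S>x}\le\beta\) for all \(x\ge0\), and so collects no area. Accepting the first item with probability \(p\) forfeits a chance \(\beta p\) of receiving \(H\). The policy can therefore gain area only at levels where \(\pr{X_1>x}>\beta p\). With the tail \(\beta/x\), these levels end by \(1/p\), so any gain in height is paid for in width. The prophet forfeits nothing and collects a multiple of the whole integral of the tail, which grows like \(\log H\).
\end{remark}

\begin{remark}[Finite support]
The instances of \citet{ji2026} are finitely supported, and ours can be made so. Step~2 shows that the optimal ratio and \(B_\alpha(M)\) both equal \(1/\E{X_1}\) whenever \(1\le X_1\le H\) and \(\pr{X_1>x}\le\beta/x\) for \(x\ge1\). Rounding \(X_1\) down to an integer preserves these conditions and leaves a mean of at least \(\beta\log H\).
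\end{remark}

\subsection{The Constant Guarantee under Recentered IFRA}
\label{sec:ifra}

We now recover \citet[Theorem~3]{ji2026}, for any \(\alpha\in(0,1]\); note that \eqref{eq:tails} and \eqref{eq:certificate} remain valid at \(\alpha=1\). The plan of combining two estimates is Ji's, as is the integration of the quantile bounds. We make two changes. Convexity replaces a product inequality proved there by differentiation, and the area formula removes the need to choose a cap.

\begin{definition}[Continuous recentered IFRA]
A reward \(X\) is \emph{continuous recentered IFRA} if, for some \(0\le s<s'\le\infty\), it has a density that is positive and continuous on \((s,s')\) and zero elsewhere, and \(-\log\pr{X>x}/(x-s)\) is nondecreasing on \((s,s')\).
\end{definition}

Put \(\ell(u)=-\log(1-u)\) and \(\Psi(z)=\int_0^z\ell(u)\,du\). For \(0<q<\alpha\), define
\[
    G_{\mathrm{floor}}(q)=\left[\log\frac{\alpha}{\alpha-q}+\frac{\Psi(\alpha)-\Psi(q)}{(\alpha-q)\ell(q)}\right]^{-1}.
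\]
If in addition \(q\le1/2\) and \(q(1-q)\ge\beta\), call \(q\) \emph{admissible} and define
\[
    G_{\mathrm{tail}}(q)=\frac{(1-2q)\,\ell(q)}{\Psi(\alpha)+\ell(q)-q}+q\,\frac{\Psi(1-\beta/q)}{\Psi(\alpha)} .
\]
Ji's constant \(\rho(\alpha)>0\) is the supremum of the values \(G_{\mathrm{tail}}(q)\) at admissible \(q\) together with the value of \(G_{\mathrm{floor}}\) at the maximizer of \((\alpha-q)\ell(q)\).

\begin{theorem}[Threshold guarantee under IFRA; \citealp{ji2026}]
If every \(X_i\) is continuous recentered IFRA, then for every \(\varepsilon>0\) some threshold policy has CVaR ratio at least \(\rho(\alpha)-\varepsilon\).
\end{theorem}

\begin{proof}
Write \(Q=Q_M\), and let \(m\) be the supremum of \(L_\alpha(S)\) over threshold policies. It suffices to bound \(m/L_\alpha(M)\) from below by each \(G_{\mathrm{floor}}(q)\) and each \(G_{\mathrm{tail}}(q)\). Since \(M\) has no atoms, the threshold \(Q(q)\) has no-trigger probability \(q\).

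\medskip
\emph{Step 1: \(Q/\ell\) is nonincreasing.}
Each reward satisfies
\begin{equation}
    \pr{X>\lambda x}\le\pr{X>x}^\lambda\qquad(x\ge0,\ \lambda\ge1).
    \label{eq:scaling}
\end{equation}
This is trivial if \(x\le s\) or \(\lambda x\ge s'\), and otherwise follows from \((\lambda x-s)/(x-s)\ge\lambda\). Suppose that independent \(X,Y\) satisfy \eqref{eq:scaling}, and put \(y=\pr{X>x}\) and \(z=\pr{Y>x}\). Then
\[
    \pr{\max\{X,Y\}>\lambda x}\le y^\lambda+z^\lambda-(yz)^\lambda\le(y+z-yz)^\lambda=\pr{\max\{X,Y\}>x}^\lambda .
\]
The second inequality holds because the convex function \(w\mapsto w^\lambda\) gains no more on \([yz,z]\) than on its right translate \([y,y+z-yz]\). By induction, \(M\) satisfies \eqref{eq:scaling}. For \(0<q\le u<1\), take \(x=Q(q)\) and \(\lambda=\ell(u)/\ell(q)\). We get \(\pr{M>\lambda x}\le(1-q)^\lambda=1-u\), and hence
\begin{equation}
    Q(u)\le Q(q)\,\ell(u)/\ell(q).
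    \label{eq:quantile}
\end{equation}

\emph{Step 2: The floor estimate.}
For \(0<u<\alpha\), inequality \eqref{eq:certificate} with \(\tau=t=Q(u)\) and \(r=u\) gives \(Q(u)\le m/(\alpha-u)\). Use this bound for \(u\le q\), and use \eqref{eq:quantile} for \(u>q\):
\[
    L_\alpha(M)\le\int_0^q\frac{m\,du}{\alpha-u}+\frac{m}{(\alpha-q)\ell(q)}\int_q^\alpha\ell(u)\,du=\frac{m}{G_{\mathrm{floor}}(q)} .
\]

\emph{Step 3: The tail estimate.}
Let \(q\) be admissible, and put \(\gamma=1-\beta/q\in[q,\alpha]\), \(\tau=Q(q)\) and \(S=S_{\tau,q}\). By \eqref{eq:tails}, the quantity \(\pr{S>x}-\beta\) equals \(1-2q+q\gamma\) for \(0\le x<\tau\), and is at least \(q(\gamma-F_M(x))\) for \(x\ge\tau\). Applying \eqref{eq:area} at levels \(\alpha\) and \(\gamma\) gives
\begin{equation}
    m\ge L_\alpha(S)\ge(1-2q)\tau+qL_\gamma(M).
    \label{eq:tail-estimate}
\end{equation}
Monotonicity of \(Q\), inequality \eqref{eq:quantile}, and the identity \(\Psi(q)=q-(1-q)\ell(q)\) give
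\[
    L_\alpha(M)\le\tau\left[q+\frac{\Psi(\alpha)-\Psi(q)}{\ell(q)}\right]=\tau\,\frac{\Psi(\alpha)+\ell(q)-q}{\ell(q)} .
\]
Moreover, \(L_z(M)/\Psi(z)\) is the \(\ell\)-weighted average of the nonincreasing function \(Q/\ell\) over \((0,z)\), so it is nonincreasing in \(z\). Thus \(L_\gamma(M)\ge L_\alpha(M)\Psi(\gamma)/\Psi(\alpha)\). Since \(1-2q\ge0\), substituting these two bounds into \eqref{eq:tail-estimate} yields \(m\ge G_{\mathrm{tail}}(q)L_\alpha(M)\).
\end{proof}

\end{document}
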